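# Social Learning with Payoff Externality: Which Observations Suffice, and a Sharp Threshold in Signal Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the sequential model of Bandyopadhyay (2013), in which a binary state determines whether an agent should copy or avoid her predecessor's action. The initial action is random, and private beliefs are continuously distributed. Suppose agent $n$ observes only agents $n-1$ and $n-m$, and private beliefs have the Beta$(\alpha,\alpha)$ distribution, which is unbounded for every $\alpha>0$. I show that social learning occurs if and only if $m$ is even and $\alpha(m-2)\le 1$. For even $m$, the probability of a mistake is of exact order $n^{-1/\alpha}$ below this threshold and $n^{-1/(1+\alpha)}$ at it.

I also classify every fixed finite set of observed lags that includes the immediate predecessor. Learning occurs for all unbounded signal structures if and only if two lags are consecutive. It occurs for some signal structure if and only if some lag is even. With independent random neighborhoods of bounded depth, learning occurs for some signal structure if and only if the probability of having no even lag vanishes.

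KEYWORDS: Social Learning, Information Aggregation, Externality, Unbounded Beliefs.
JEL Classification: C72, D83.

## 1 Introduction

In the standard model of social learning, an agent who sees a predecessor's action sees that predecessor's best guess about the state. She can copy the guess and use her own signal to improve on it. With unbounded private beliefs these improvements accumulate, and seeing the immediate predecessor is enough for society to learn. A payoff externality can break this argument, because the meaning of an action then depends on the action before it.

For concreteness, take the firms of Bandyopadhyay (2013). Each locates in the city or in the suburbs. In state 1 a firm gains from joining its predecessor, and in state 0 it gains from staying away. That paper shows, for one signal distribution, that learning fails when firms see the last location and succeeds when they see the last two. If each firm is randomly of one kind or the other, learning requires that the first kind die out.

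Now let each firm see the last location and the location chosen four periods ago. If recent firms have all been right, the two locations agree in state 1 and differ in state 0. So the observation would reveal the state. But it does not reveal any one firm's guess. It only shows whether three firms made an even or an odd number of moves, and a mistake by any of them reverses it. Can society learn from such an observation?

The answer depends on how heavy the tails of private beliefs are. Let agent $n$ observe agents $n-1$ and $n-m$, and let private beliefs be Beta$(\alpha,\alpha)$. A smaller $\alpha$ means heavier tails, and $\alpha=1$ is the distribution used by Bandyopadhyay. My main result is that

$$\text{social learning occurs}\iff m\text{ is even and }\alpha(m-2)\le 1 .$$

This follows from a sufficient condition and a necessary condition that apply to all symmetric, continuous, unbounded private beliefs. For the Beta family I also find the exact order of the speed of learning, which drops discontinuously at the threshold.

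I then turn to general neighborhoods. Table 1 summarizes the results for a fixed finite set of lags containing 1. For independent random neighborhoods of bounded depth, I characterize when learning is possible for some signal structure. I also show that a persistent chance of seeing only the last action stops every type of agent from learning on these networks, even when types are public. This corrects one claim of the earlier paper.

| Observed lags | Learning without externality | Learning with externality |
|---|---|---|
| Two are consecutive | all unbounded signals | all unbounded signals |
| One is even, no two are consecutive | all unbounded signals | some unbounded signals, but not all |
| All are odd | all unbounded signals | no signals |

*Table 1: Learning with continuously distributed private beliefs.*

Section 2 reviews the literature and Section 3 sets out the model. Section 4 presents the results and Section 5 concludes. Proofs are in the Appendix.

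## 2 Related Literature

Bayesian observational learning begins with Banerjee (1992) and Bikhchandani et al. (1992). Smith and Sørensen (2000) identify the role of unbounded beliefs, and Çelen and Kariv (2004) study agents who see only their immediate predecessor. Acemoglu et al. (2011) show that, without externalities, unbounded beliefs give learning whenever observations are expanding. This yields the middle column of Table 1. Kartik et al. (2024) extend the result to general states and preferences. My positive result for consecutive lags is an application of the improvement principle of Acemoglu et al., and I claim no novelty for that argument. It is unavailable when no two lags are consecutive, since there is then no guess to copy.

Among papers with payoff externalities, Arieli (2017) studies generations that play a state-dependent game after seeing the history. Monzón (2019) obtains learning from unbounded signals in large anonymous games. The closest paper to mine is Bandyopadhyay (2013), whose payoff structure I adopt. Its learning results concern neighborhoods made up of the last $k$ agents and, apart from a negative result for bounded beliefs, a single signal distribution.

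Another group of papers studies imperfect records of behavior. Xu (2025) characterizes learning from public summaries of past actions by a separability condition. Zhao (2026) lets each past action be garbled separately. With conditionally independent garbling and unbounded beliefs, he shows that learning occurs exactly when late agents can distinguish the two unanimous continuations of any initial history. Danenberg and Wolitzky (2026) study learning from outcomes, where accurate signals can prevent learning. The crucial difference here is that one observation depends jointly on several guesses. An even lag distinguishes the two unanimous sequences of guesses perfectly, and yet learning can fail with unbounded beliefs.

Tail exponents are known to govern the speed of learning (Lobel et al., 2009; Rosenberg and Vieille, 2019) and the outcome of misspecified learning (Arieli et al., 2025). Here they decide whether correctly specified agents learn at all. For $m=2$ my model reduces to observing the predecessor's guess, where polynomial rates go back to Lobel et al.

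Finally, I show that equilibrium play with two observations is a noisy voter model on a ring. That pair correlations in such models obey closed linear equations is a classical idea (Glauber, 1963; Holley and Liggett, 1975; Granovsky and Madras, 1995). Here the coefficients are equilibrium objects, so the equations are nonlinear. The main technical step is a comparison principle for them.

## 3 The Model

The state $\theta\in\{0,1\}$ has a uniform prior. Agents $n=1,2,\dots$ choose actions $a_n\in\{0,1\}$ in order. The initial action $a_0$ is a fair coin, independent of everything else. Bandyopadhyay (2013) writes $a_0=1$ in his payoff table, but his leading example has a random first location and his proofs treat a single action as uninformative. I follow the example and the proofs.

Agent $n$ has a set of **lags** $L_n\subseteq\{1,\dots,\min(n,D)\}$ with $1\in L_n$, and she observes $a_{n-\ell}$ for each $\ell\in L_n$. The finite number $D\ge2$ is the **depth** of the network. The sets $L_n$ are independent of one another, of the state and of the signals. Their distributions are commonly known and may be degenerate. The network is either **private**, so that agent $n$ sees only $L_n$, or **public**, so that she sees $L_1,\dots,L_n$.

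### 3.1 Payoffs and Externality

Define the **guess** of agent $n$ by $x_n=\mathbf 1\{a_n=a_{n-1}\}$. She earns 1 if $x_n=\theta$ and 0 otherwise. This is the strong externality with symmetric payoffs (SES) of the earlier paper. Let
$$\xi_n=\mathbf 1\{x_n\ne\theta\},\qquad e_n=\Pr(\xi_n=1).$$

The **pattern** seen by agent $n$ is $(\mathbf 1\{a_{n-\ell}=a_{n-1}\})_{\ell\in L_n}$. Its entry at lag $\ell$ is 1 exactly when an even number of the last $\ell-1$ guesses are 0.

### 3.2 Signal Structure and Private Beliefs

Signals are i.i.d. given the state, and none reveals it. The private belief $p_n\in(0,1)$ is the probability of state 1 given the signal. Its conditional distribution functions $G_0,G_1$ are assumed continuous throughout. By Bayes' rule,
$$dG_1(p)=\frac{p}{1-p}\,dG_0(p).\tag{1}$$
Beliefs are **unbounded** if $0<G_0(q)<1$ for all $q\in(0,1)$. They are **symmetric** if $G_0(p)=1-G_1(1-p)$.

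Let $\eta>0$ be the probability of a mistake by an agent who uses her signal alone. Under symmetry, $\eta=G_1(1/2)=1-G_0(1/2)<1/2$.

Any atomless law $\nu$ on $(0,1)$ that is symmetric about $1/2$ is the unconditional law of a symmetric private belief, with $dG_1=2p\,d\nu$ and $dG_0=2(1-p)\,d\nu$. For **Beta$(\alpha,\alpha)$ beliefs** the conditional densities are
$$g_0(p)=C_\alpha\,p^{\alpha-1}(1-p)^{\alpha},\qquad g_1(p)=C_\alpha\,p^{\alpha}(1-p)^{\alpha-1}.$$
At $\alpha=1$, this gives $G_0(p)=2p-p^2$ and $G_1(p)=p^2$.

### 3.3 Equilibrium and Learning

In equilibrium each agent maximizes her expected payoff given her predecessors' strategies. Let $\mu_n$ be her **neighborhood belief**, the probability of state 1 given all she knows except her signal. She guesses 1 if $p_n+\mu_n>1$ and 0 if $p_n+\mu_n<1$.

**Definition 3.1.** Social learning occurs if $e_n\to0$.

**Lemma 3.1.** *An equilibrium exists and is unique up to null events. The belief $\mu_n$ depends on the observed actions only through the pattern. If beliefs are symmetric, then:*

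*(a) the mistakes $(\xi_n)$ and the network are jointly independent of $\theta$;*

*(b) an agent whose neighborhood belief puts probability $\pi$ on the true state is right with probability $G_0(\pi)$ and wrong with probability $G_1(1-\pi)$.*

## 4 Learning under Strong Externality

### 4.1 Learning from Two Observations

For $m\ge2$, consider the following network.

**T$(m)$:** $L_n=\{1,m\}$ for $n\ge m$, and $L_n=\{1\}$ for $n<m$.

The structure N2 of Bandyopadhyay (2013) corresponds to T$(2)$. For unbounded beliefs, define
$$\rho(q)=\frac{E[\,p_n\mid p_n\le q,\ \theta=0\,]}{q}=1-\int_0^1\frac{G_0(tq)}{G_0(q)}\,dt.\tag{2}$$
This ratio is small when a signal strong enough to pass the cutoff $q$ typically passes it by a wide margin.

**Proposition 4.1.** *Let the network be T$(m)$ and let private beliefs be symmetric and unbounded.*

*(a) If $m$ is odd, then $e_n=\eta$ for all $n$.*

*(b) If $m$ is even and $\rho(q)<\frac1{m-1}$ for all $q\in(0,\frac12]$, there is social learning.*

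*(c) If $m$ is even and $\limsup_{q\to0}\rho(q)>\frac1{m-1}$, then $\inf_n e_n>0$.*

Since $\rho<1$ always, part (b) covers every such signal structure when $m=2$. For the Beta family, the two conditions leave no gap.

**Proposition 4.2.** *Let the network be T$(m)$.*

*(a) With Beta$(\alpha,\alpha)$ beliefs, there is social learning if and only if $m$ is even and $\alpha(m-2)\le1$.*

*(b) With Gaussian signals $N(\theta,s^2)$, for any $s>0$, there is social learning if and only if $m=2$.*

The results rest on an exact recursion. For $0\le j\le i$, let $w(i,j)$ be the probability that an odd number of the agents $j+1,\dots,i$ make mistakes. In particular, $e_n=w(n,n-1)$.

**Lemma 4.1.** *Let the network be T$(m)$ with $m$ even, and let beliefs be symmetric. For $j\le i<m$,*
$$w(i,j)=\tfrac12\big(1-(1-2\eta)^{i-j}\big).\tag{3}$$
*For $n\ge m$, the number $q_n=w(n-1,n-m)$ is less than $1/2$, and for $1\le k\le m-1$,*
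$$w(n,n-k)=\Phi\big(q_n;\ w(n-k,n-m),\ w(n-1,n-k)\big),\tag{4}$$
*where*
$$\Phi(q;u,v)=(1-u-v)\,G_1(q)+(1-G_0(q))\,u+G_0(q)\,v.$$

The intuition is as follows. Agent $n$ receives the recommendation $y_n=\mathbf 1\{a_{n-1}=a_{n-m}\}$, which is wrong with probability $q_n$. Following it means repeating $a_{n-m}$, so past mistakes circulate with period $m$. She overrules a wrong recommendation with probability $G_0(q_n)$ and a right one with probability $G_1(q_n)$.

If $q_n$ were held at a small value $q$, the recursion would settle at a recommendation error of about $(m-1)G_1(q)/G_0(q)\approx(m-1)\rho(q)\,q$. Whether this is below $q$ depends on whether $(m-1)\rho(q)<1$. The proof turns this comparison into bounds on the entire equilibrium path.

### 4.2 Speed of Learning

Write $e_n\asymp r_n$ if $e_n/r_n$ is bounded above and below by positive constants.

**Proposition 4.3.** *Let the network be T$(m)$ with $m$ even, and let beliefs be Beta$(\alpha,\alpha)$. Then*
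$$e_n\asymp\begin{cases}n^{-1/\alpha}&\text{if }\alpha(m-2)<1,\\ n^{-1/(1+\alpha)}&\text{if }\alpha(m-2)=1,\\ 1&\text{if }\alpha(m-2)>1.\end{cases}$$

Below the threshold, the order of the error is the same as when agents see their predecessor's guess. For even $m\ge4$, the exponent jumps at the threshold from $m-2$ to $(m-2)/(m-1)$. The expected total number of mistakes is therefore finite below the threshold and infinite at it.

### 4.3 Stochastic Network Structure

Call a set of lags **blind** if all its elements are odd. Call it **adjacent** if it contains two consecutive integers. Let $\varepsilon_n$ be the probability that $L_n$ is blind.

**Proposition 4.4.** *Fix the depth $D$. The following hold for both private and public networks.*

*(a) If $\varepsilon_n\not\to0$, social learning fails for every signal structure.*

*(b) There is a symmetric unbounded signal structure, depending only on $D$, under which there is social learning on every network with $\varepsilon_n\to0$.*

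*(c) If $\Pr(L_n\text{ is adjacent})\to1$, there is social learning for every unbounded signal structure.*

*(d) There is a symmetric unbounded signal structure, depending only on $D$, under which $e_n\ge1/3$ for all $n$ on every network whose lag sets are never adjacent.*

Parts (a) and (b) show that learning is possible for some signals exactly when $\varepsilon_n\to0$. If every $L_n$ has the form $\{1,\dots,k\}$, it is either blind or adjacent. Parts (a) and (c) then extend Proposition 4.5 of Bandyopadhyay (2013) to all continuous unbounded beliefs, symmetric or not.

The signals in part (d) can have tails of any shape. So the condition in Proposition 4.1(b) cannot be replaced by a condition on the tails alone when $m\ge4$.

Can agents with better observability learn while the others do not? Proposition 4.7 and Corollary 4.3 of the earlier paper assert that they can when types are public. The next result shows that they cannot.

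**Proposition 4.5.** *Consider a private or public network of depth $D$ with $\Pr(L_n=\{1\})\ge\varepsilon>0$ for all $n$. For every signal structure there is $c>0$ such that*
$$\Pr(x_n\ne\theta\mid L_n=L)\ge c$$
*for all $n\ge D$ and all $L$ of positive probability.*

A run of agents who see only the last action erases what was known before it. Knowing that the run occurred does not restore the information.

### 4.4 Example

Take $\alpha=1$, so that an agent on her own errs with probability $1/4$. Under T$(2)$, Proposition 4.3 gives $e_n\asymp1/n$. Under T$(4)$ she sees just as many actions, but
$$e_n\ \ge\ \frac{\sqrt2-1}{2}\approx0.207\qquad\text{for all }n.\tag{5}$$
With $\alpha=1/2$, the network T$(4)$ gives $e_n\asymp n^{-2/3}$. With $\alpha=1/3$ it gives $e_n\asymp n^{-3}$.

### 4.5 General Fixed Neighborhoods

Proposition 4.4 immediately yields the last column of Table 1.

**Corollary 4.1.** *Let $L$ be a finite set of lags containing 1, and let $L_n=L\cap\{1,\dots,n\}$. There is social learning for every unbounded signal structure if and only if $L$ contains two consecutive integers. There is social learning for some signal structure if and only if $L$ contains an even integer.*

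## 5 Conclusion

I have studied how a payoff externality changes what agents must observe in order to learn. With a fixed finite neighborhood, consecutive observations restore the usual sufficiency of unbounded beliefs, while odd lags alone never give learning. Between these cases the signal distribution decides. For two observations and Beta beliefs, I found the exact threshold and the order of the error in each regime.

Some questions remain open. Proposition 4.1 assumes symmetry, and it does not cover symmetric beliefs that satisfy neither of its two conditions. I also do not have the exact threshold for neighborhoods with three or more lags.

## Appendix

**Proof of Lemma 3.1.** Suppose the first $n-1$ guesses are functions of the private beliefs and the network. Then $a_{n-1}$ is $a_0$ plus a function of these variables, modulo 2. It is therefore uniform and independent of the state, the private beliefs and the network.

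Agent $n$'s observation is equivalent to $a_{n-1}$ together with her pattern, so $\mu_n$ depends on it only through the pattern. Ties have probability zero because $G_0,G_1$ are continuous. Thus $x_n$ is almost surely determined as a function of the private beliefs and the network, which completes the induction.

For (a), couple the two states using the same network, with private beliefs $p_j$ in state 1 and $1-p_j$ in state 0. Suppose the first $n-1$ guesses are opposite in the two copies. Then agent $n$'s two patterns are related by the involution that flips the entries at even lags. By Bayes' rule, this involution replaces $\mu_n$ by $1-\mu_n$. Her guesses are therefore opposite too, and the mistakes coincide in the two copies.

Part (b) follows from the cutoff rule and symmetry. ∎

**Proof of Lemma 4.1.** Agents $1,\dots,m-1$ use only their signals. Their mistakes are independent with probability $\eta$, which gives (3).

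Let $\sigma_i=(-1)^{\xi_1+\dots+\xi_i}$ and $\sigma_0=1$, so that $w(i,j)=\Pr(\sigma_i\ne\sigma_j)$. Since $m-1$ is odd, $y_n=\theta$ exactly when $\sigma_{n-1}=\sigma_{n-m}$. By Lemma 3.1(a), $y_n$ is wrong with probability $q_n$ in each state. So the neighborhood belief puts probability $1-q_n$ on $y_n$.

Write $A=G_0(q_n)$ and $B=G_1(q_n)$. By Lemma 3.1(b), if $\sigma_{n-1}=\sigma_{n-m}$ then $\sigma_n\ne\sigma_{n-1}$ with probability $B$. Otherwise $\sigma_n=\sigma_{n-1}$ with probability $A$. In both cases,
$$E[\sigma_n\mid\theta,\xi_1,\dots,\xi_{n-1}]=(1-A-B)\,\sigma_{n-m}+(A-B)\,\sigma_{n-1}.\tag{6}$$
Multiplying by $\sigma_{n-k}$ and using $E[\sigma_i\sigma_j]=1-2w(i,j)$ gives (4).

If $q_n<1/2$, the coefficients in (6) are nonnegative, because $B\le A$ and $A+B\le G_0(\frac12)+G_1(\frac12)=1$. Their sum $1-2B$ is positive. Starting from (3), induction shows that $E[\sigma_i\sigma_j]>0$ whenever $|i-j|<m$. Hence $q_n<1/2$ for all $n\ge m$. ∎

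### Comparison bounds

In this subsection the network is T$(m)$ with $m$ even, and beliefs are symmetric and unbounded. Put $d=m-1$ and
$$H(q)=\int_0^q p\,dG_0(p),\qquad \Delta(q)=\frac{qG_0(q)}d-H(q)=qG_0(q)\Big(\frac1d-\rho(q)\Big).$$
By (1),
$$(1-q)G_1(q)\le H(q)\le G_1(q).\tag{7}$$

For $Q\in(0,\frac12]$ and $0\le k\le d$, define
$$f_Q(k)=\frac kd\Big(1+(d-k)\big(1-G_0(Q)\big)\Big).$$
Then $f_Q(d)=1$, $k/d\le f_Q(k)\le k$, and $f_Q(k)$ is nonincreasing in $Q$. Direct substitution gives, for $1\le k\le d$,
$$f_Q(m-k)-f_Q(k-1)=\frac{m-2k+1}{d},\tag{8}$$
$$(1-G_0(Q))f_Q(m-k)+G_0(Q)f_Q(k-1)=f_Q(k)-\frac{G_0(Q)}d.\tag{9}$$

Let $W_n=\{n-m,\dots,n-1\}$. I write "$w\le g$ on $W_n$" if $w(i,j)\le g(i-j)$ for all $j\le i$ in $W_n$, and similarly for $\ge$. The pairs that enter when $W_n$ becomes $W_{n+1}$ are exactly those computed in (4).

**Lemma A.1.** *Let $Q\in(0,\frac12]$ and $n\ge m$. If $w\le Qf_Q$ on $W_n$, then*
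$$w(n,n-k)\le Qf_Q(k)-\Delta(Q)\qquad(1\le k\le d).$$

*Proof.* Put $q=q_n$, $u=w(n-k,n-m)$ and $v=w(n-1,n-k)$. Then $q\le Qf_Q(d)=Q$. Since $\Pr(\sigma_i\ne\sigma_j)$ satisfies the triangle inequality,
$$u+v\ge q,\qquad u-v\le q.$$
The first inequality and (7) give $(1-u-v)G_1(q)\le H(q)$. The second gives $p-(u-v)\ge0$ for all $p\ge q$. Therefore
$$\begin{aligned}\Phi(q;u,v)&\le u+\int_0^q\big(p-(u-v)\big)\,dG_0(p)\\&\le u+\int_0^Q\big(p-(u-v)\big)\,dG_0(p)\\&=H(Q)+(1-G_0(Q))u+G_0(Q)v.\end{aligned}$$
Now use $u\le Qf_Q(m-k)$, $v\le Qf_Q(k-1)$ and (9). ∎

**Lemma A.2.** *(a) Suppose $0<Q\le q\le\frac12$, $u\ge U$, $v\ge V$, $U+V\le1$ and*
$$Q(1-U-V)\ge(1-Q)(U-V).\tag{10}$$
*Then $\Phi(q;u,v)\ge\Phi(Q;U,V)$.*

*(b) Let $0<Q\le m^{-2}$ and $n\ge m$. If $w\ge Qf_Q$ on $W_n$, then*
$$w(n,n-k)\ge Qf_Q(k)-\Delta(Q)-dQH(Q)\qquad(1\le k\le d).$$

*Proof.* (a) For $q\le1/2$, the coefficients of $u$ and $v$ in $\Phi$ are nonnegative, so $\Phi(q;u,v)\ge\Phi(q;U,V)$. By (1),
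$$\Phi(q;U,V)-\Phi(Q;U,V)=\int_Q^q\Big(\frac p{1-p}(1-U-V)-(U-V)\Big)dG_0(p).$$
The integrand is nonnegative by (10).

(b) We have $q_n\ge Q$. Take $U=Qf_Q(m-k)$ and $V=Qf_Q(k-1)$, so that $U+V\le dQ\le1/d$. If $k=1$, then $(U,V)=(Q,0)$ and (10) holds with equality. If $k\ge2$, then (8) gives
$$U-V\le Q\,\frac{d-2}{d}\le Q(1-U-V),$$
which implies (10). By part (a), (7) and (9),
$$w(n,n-k)\ge\Phi(Q;U,V)\ge(1-dQ)H(Q)+Qf_Q(k)-\frac{QG_0(Q)}d.$$
This is the stated bound. ∎

### Two observations

**Proof of Proposition 4.1.** (a) When $m$ is odd, $a_{n-1}=a_{n-m}$ exactly when an even number of the last $m-1$ agents erred, in either state. By Lemma 3.1(a) this event is independent of $\theta$. Every agent therefore uses only her signal.

(b) By assumption, $\Delta>0$ on $(0,\frac12]$. I first show that $w\le\frac12f_{1/2}$ on $W_m$. By (7),
$$\eta\le2H(\tfrac12)<\frac{G_0(1/2)}d=\frac{1-\eta}d,$$
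so $(d+1)\eta<1$.

If two independent events have odds $r$ and $r'$, the odds that exactly one occurs are $(r+r')/(1+rr')\le r+r'$. So the odds of an odd number of mistakes among $k$ initial agents are at most $k\eta/(1-\eta)$. For a pair in $W_m$ at distance $k\ge1$, this gives
$$w\le\frac{k\eta}{1+(k-1)\eta}\le\frac{k\,(1+(d-k)\eta)}{2d}=\tfrac12f_{1/2}(k).$$
The second inequality holds because
$$(1+(k-1)\eta)(1+(d-k)\eta)\ge1+(d-1)\eta\ge2d\eta .$$

Now define
$$Q_0=\tfrac12,\qquad Q_{t+1}=Q_t-\Delta(Q_t)/d.\tag{11}$$
Since $0<\Delta(Q)<Q$, this sequence is positive and decreasing. Since $\Delta$ is continuous and positive, its limit is zero.

Suppose $w\le Q_tf_{Q_t}$ on $W_n$. Lemma A.1 preserves this bound on all later windows. After $d$ steps, every pair of distinct indices in the window has been computed by (4) during those steps. A pair at distance $k\ge1$ then satisfies
$$w\le Q_tf_{Q_t}(k)-\Delta(Q_t)\le Q_{t+1}f_{Q_t}(k)\le Q_{t+1}f_{Q_{t+1}}(k),$$
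using $f_Q\le d$ and the monotonicity of $f_Q$ in $Q$. By induction, and because $f_Q(1)\le1$,
$$e_n\le Q_t\qquad\text{for all }n\ge m+td.\tag{12}$$
Hence $e_n\to0$.

(c) Choose $0<Q\le\min\{m^{-2},\eta/d\}$ with $(1-dQ)\rho(Q)\ge1/d$. This last inequality says that $\Delta(Q)+dQH(Q)\le0$.

By (3), distinct pairs in $W_m$ have $w\ge\eta\ge dQ$, so $w\ge Qf_Q$ on $W_m$. Lemma A.2(b) preserves this bound forever. Thus $e_n\ge Qf_Q(1)\ge Q/d$ for $n\ge m$, while $e_n=\eta$ for $n<m$. ∎

**Proof of Proposition 4.2.** Odd $m$ is covered by Proposition 4.1(a), so let $m$ be even.

(a) The function
$$G_0(q)/q^\alpha=C_\alpha\int_0^1t^{\alpha-1}(1-qt)^\alpha\,dt$$
is strictly decreasing and has a finite positive limit at zero. So for $t\in(0,1)$, the ratio $G_0(tq)/G_0(q)$ exceeds $t^\alpha$ and tends to $t^\alpha$ as $q\to0$. By (2),
$$\rho(q)<\frac\alpha{1+\alpha},\qquad\lim_{q\to0}\rho(q)=\frac\alpha{1+\alpha}.$$
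Since $\alpha/(1+\alpha)\le1/(m-1)$ is equivalent to $\alpha(m-2)\le1$, Proposition 4.1(b) and (c) give the result.

(b) The private log-odds are normal, and beliefs are symmetric and unbounded. For $t\in(0,1)$, replacing $q$ by $tq$ shifts the log-odds cutoff by $\log t+o(1)$. The normal tail then gives $G_0(tq)/G_0(q)\to0$, so $\rho(q)\to1$. Proposition 4.1(c) applies for $m\ge4$, and Proposition 4.1(b) applies for $m=2$. ∎

**Proof of Proposition 4.3.** The third case follows from Proposition 4.1(c). For the other two, expanding the density gives
$$\frac{\Delta(q)}{C_\alpha}=\Big(\frac1{d\alpha}-\frac1{\alpha+1}\Big)q^{1+\alpha}+\alpha\Big(\frac1{\alpha+2}-\frac1{d(\alpha+1)}\Big)q^{2+\alpha}+O(q^{3+\alpha}).$$
If $\alpha(m-2)<1$, the first coefficient is positive; set $\tau=\alpha$. If $\alpha(m-2)=1$, the first coefficient vanishes and the second equals $\alpha/((\alpha+2)(\alpha+1)^2)$; set $\tau=1+\alpha$.

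In both cases $\Delta$ is positive and continuous on $(0,\frac12]$, and $qH(q)=O(q^{2+\alpha})$. So there are $c,K>0$ such that, on $(0,\frac12]$,
$$cq^{1+\tau}\le\Delta(q)\le\Delta(q)+dqH(q)\le Kq^{1+\tau}.$$

*Upper bound.* By (11) and the inequality $(1-z)^{-\tau}\ge1+\tau z$, we have $Q_{t+1}^{-\tau}\ge Q_t^{-\tau}+c\tau/d$. Then (12) gives $e_n=O(n^{-1/\tau})$.

*Lower bound.* For $1\le k\le d$,
$$\frac{\partial}{\partial Q}\big(Qf_Q(k)\big)=f_Q(k)-Qg_0(Q)\frac{k(d-k)}d\ge\frac1d-dQg_0(Q).$$
Since $Qg_0(Q)\to0$, we can choose $0<R\le\min\{m^{-2},\eta/d\}$ such that this derivative is at least $1/(2d)$ on $(0,R]$ and $2dKR^\tau\le1/2$. Define
$$R_m=R,\qquad R_{n+1}=R_n-2dKR_n^{1+\tau}.$$
Then
$$R_{n+1}f_{R_{n+1}}(k)\le R_nf_{R_n}(k)-KR_n^{1+\tau}.$$
By (3), $w\ge R_mf_{R_m}$ on $W_m$. Lemma A.2(b) and induction give $w\ge R_nf_{R_n}$ on $W_n$ for all $n\ge m$. Hence $e_n\ge R_{n+1}/d$.

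Finally, $(1-z)^{-\tau}-1$ is at most a constant times $z$ on $[0,\frac12]$. So $R_{n+1}^{-\tau}-R_n^{-\tau}$ is bounded, and $R_n$ is at least a positive constant times $n^{-1/\tau}$. ∎

**Proof of (5).** Let $Q=1-1/\sqrt2$, so that $G_0(Q)=2Q-Q^2=1/2$. Define
$$g(0)=0,\qquad g(1)=Q(1-Q),\qquad g(2)=g(3)=Q.$$
For $k=1,2,3$, the pairs $(U,V)=(g(4-k),g(k-1))$ satisfy (10). Using $2Q-Q^2=1/2$, they also satisfy
$$\Phi(Q;U,V)=Q^2(1-U-V)+\tfrac12(U+V)=g(k).$$
The initial values in (3) are $1/4$, $3/8$ and $7/16$, so $w\ge g$ on $W_4$. Lemma A.2(a) preserves this bound. Thus $e_n\ge g(1)=(\sqrt2-1)/2$. ∎

### General networks

For $n>D$, let $C_n$ be the event that agents $n-D,\dots,n-1$ are all right, and let $b_n=1-\Pr(C_n)$. The event $C_n$ is independent of $L_n$. Conditional on its realization, a public network is a deterministic network, which is a special case of a private one.

**Proof of Proposition 4.4(a).** On $C_n$, a blind agent sees identical actions in either state. Consider the guess she would make on seeing identical actions. It depends only on her signal and the network, so it is wrong with probability at least $\eta$ given the network. It equals her actual guess on $C_n$. Hence
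$$e_n\ge\varepsilon_n(\eta-b_n).$$
If $e_n\to0$, then $b_n\to0$ and therefore $\varepsilon_n\to0$. ∎

**Proof of Proposition 4.4(b).** Let $\beta=16^{-D-1}/D$. Give the private log-odds the unconditional density $\frac\beta2(1+|s|)^{-1-\beta}$ on the real line. These beliefs are symmetric and unbounded. Put
$$\lambda(q)=1+\log(1/q),\qquad h(q)=q/\lambda(q),\qquad h(0)=0.$$
Since $h'=\lambda^{-1}+\lambda^{-2}$, the function $h$ is increasing, convex and 2-Lipschitz on $[0,1]$.

For $q\le1/2$ and $t=\log\frac{1-q}q$, we have $\lambda(q)/2\le1+t\le\lambda(q)$. Therefore
$$G_0(q)\ge\tfrac12(1+t)^{-\beta}\ge\tfrac12\lambda(q)^{-\beta},\qquad G_1(q)\le\frac{\beta e^{-t}}{1+t}\le4\beta h(q).\tag{13}$$
Suppose first that the network is private.

*Step 1: leaving $C_n$.* Let $\iota_n=\Pr(C_n\cap\{\xi_n=1\})$. I claim that
$$\iota_n\le4\beta h(b_n)+\varepsilon_n.\tag{14}$$
If $b_n>1/2$, then $\iota_n\le e_n\le G_1(\frac12)\le4\beta h(b_n)$.

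Let $b_n\le1/2$, and condition on a lag set that is not blind. On $C_n$, the agent sees a pattern $o^\theta$ determined by the state, and $o^0\ne o^1$ because some lag is even. By Lemma 3.1(a), $o^\theta$ has probability at least $1-b_n$ in state $\theta$ and at most $b_n$ in the other state. So on $C_n$ her neighborhood belief puts at most $b_n$ on the wrong state. She then errs with probability at most $G_1(b_n)$, and (13) gives (14).

Put $I=\sum_{i=0}^{D-1}\iota_{n+i}$ and $S_n=\sum_{i=0}^{D-1}\varepsilon_{n+i}$. Since $b_{j+1}\le b_j+\iota_j$, we have $h(b_{n+i})\le h(b_n)+2I$ for $0\le i<D$. Summing (14) gives
$$I\le4\beta D\,(h(b_n)+2I)+S_n.$$
As $8\beta D\le1/2$, it follows that $I\le8\beta Dh(b_n)+2S_n$. Splitting according to the first mistake from date $n$ onward,
$$\Pr(C_n\setminus C_{n+D})\le I\le\tfrac12\,16^{-D}h(b_n)+2S_n.\tag{15}$$

*Step 2: returning to $C_{n+D}$.* Let $z_i$ be the probability that $C_n$ fails and agents $n,\dots,n+i-1$ are all right. Thus $z_0=b_n$ and $z_D=\Pr(C_{n+D}\setminus C_n)$. We may assume $b_n>0$.

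Let $\pi_j$ be the probability that agent $j$'s neighborhood belief puts on the true state. Bayes' rule gives
$$\Pr(\theta=1,\ \mu_j\le y)=E\big[\mu_j\mathbf 1\{\mu_j\le y\}\big]\le y,$$
and likewise in state 0. Hence $\Pr(\pi_j\le y)\le2y$. Take $j=n+i$ and $y=z_i/4$. By Lemma 3.1(b) and (13),
$$z_{i+1}\ge\frac{z_i}2\,G_0(z_i/4)\ge\frac{z_i}4\,\lambda(z_i/4)^{-\beta}.\tag{16}$$
Since $1\le\lambda(y)\le1/y$, this implies $z_{i+1}\ge(z_i/4)^2$, and so $\lambda(z_{i+1})\le4\lambda(z_i)$. Also $\lambda(z_i/4)\le4\lambda(z_i)$. Thus $\lambda(z_i/4)\le4^D\lambda(b_n)$ for $i<D$. Multiplying the inequalities (16) and using $\beta D\le1$,
$$z_D\ge4^{-D}b_n\big(4^D\lambda(b_n)\big)^{-\beta D}\ge16^{-D}h(b_n).\tag{17}$$

*Step 3: convergence.* Combining (15) and (17), with $c=16^{-D}/2$,
$$b_{n+D}\le b_n-c\,h(b_n)+2S_n.\tag{18}$$
For a public network, apply (18) conditional on the network and take expectations. By convexity of $h$, the same inequality holds unconditionally.

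Fix $\delta\in(0,1)$. Eventually $2S_n\le\min\{\delta,ch(\delta)/2\}$. From then on, along each residue class modulo $D$, the value $b_n$ falls by at least $ch(\delta)/2$ whenever it is at least $\delta$. Once it is below $\delta$, it never again exceeds $2\delta$. Hence $b_n\to0$, and $e_n\le b_{n+1}\to0$. ∎

**Proof of Proposition 4.4(c).** This is the improvement principle of Acemoglu et al. (2011), which I include for completeness.

Let $r(u,v)$ be the minimal error of someone who has a private signal and a conditionally independent binary guess with error rates $u,v$ in the two states. The function $r$ is Lipschitz. If $u+v>0$, some value of the guess leaves positive probability on the opposite state. With unbounded beliefs, overruling that value is strictly optimal with positive probability. So $r(u,v)<(u+v)/2$. It follows that
$$Z(e)=\max\{r(u,v):u,v\in[0,1],\ (u+v)/2\le e\}$$
is continuous and nondecreasing, with $Z(e)<e$ for $e>0$.

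An agent with lags $\ell$ and $\ell+1$ observes $x_{n-\ell}$. On a private network, therefore,
$$e_n\le Z\Big(\max_{1\le\ell<D}e_{n-\ell}\Big)+\Pr(L_n\text{ is not adjacent}).$$
So $\bar e=\limsup e_n$ satisfies $\bar e\le Z(\bar e)$, which forces $\bar e=0$.

On a public network, fix $t$. With probability tending to one, agents $n-tD+1,\dots,n$ all have adjacent lag sets. Conditional on such a network, agent $n$ errs with probability at most the iterate $Z^t(1)$. These iterates tend to zero as $t\to\infty$. ∎

**Proof of Proposition 4.4(d).** For small $\delta>0$, let
$$\nu=(1-\delta^2)\nu_1+\delta^2\nu_2 .$$
Here $\nu_1$ is uniform on $\{p:\delta\le|2p-1|\le2\delta\}$, and $\nu_2$ is any symmetric atomless law on $(0,1)$ with full support. Guesses based on private signals alone are conditionally independent. They are wrong with probability $(1-\gamma)/2$, where $\gamma=E|2p_n-1|\le3\delta$.

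I show by induction that $|2\mu_n-1|<\delta$ for all $n$. Suppose this holds for earlier agents. Each of them follows her signal unless $|2p_j-1|<\delta$, which has probability at most $\delta^2$ in either state.

Condition on what agent $n$ knows about the network. Her pattern is equivalent to the parities of $J<D$ disjoint blocks of guesses, one for each gap between successive lags. Since $L_n$ is not adjacent, every block has length at least two.

If everyone followed her signal, these parities would be conditionally independent. Each would take either value with a probability within $\gamma^2/2$ of $1/2$. The actual guesses in the blocks differ from this benchmark with probability at most $D\delta^2$. So every pattern has probability $2^{-J}+O(\delta^2)$ in each state, with constants depending only on $D$.

Hence $|2\mu_n-1|=O(\delta^2)$, which is less than $\delta$ when $\delta$ is small. This completes the induction. Finally, $e_n\ge(1-\gamma)/2-\delta^2\ge1/3$ for small $\delta$. ∎

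**Proof of Proposition 4.5.** Independently of $L_n$, agents $n-D+1,\dots,n-1$ all have lag set $\{1\}$ with probability at least $\varepsilon^{D-1}$. By Lemma 3.1, they then use only their signals. Their guesses determine agent $n$'s pattern, so her guess is a function of $D$ signals and the network.

Let $\eta_D$ be the minimal error attainable from $D$ signals. It is positive because $G_0$ and $G_1$ are mutually absolutely continuous. The claim holds with $c=\varepsilon^{D-1}\eta_D$. ∎
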